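# Round-Optimal Distributed Training of Nonsmooth Encoders and Decoders over Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors and an edge router that learn a function together each hold one block of the model, and they should synchronize rarely. For $N$ sensors and a loss with Lipschitz gradient, Saidutta, Abdi, and Fekri bound the number of rounds needed to reach squared gradient norm $\delta$ by $O(N^2/\delta)$. Their hypothesis excludes ReLU networks. We ask instead that each node's gradient be Lipschitz in the blocks of the *other* nodes, with an overall constant $\Lambda$. For initial gap $\Delta$ and gradients averaged over radius $r$, we show that the optimal number of rounds is
$$\Theta\Big(\min\Big\{\frac{\Lambda\Delta}{\delta},\ \frac{\sqrt{\Lambda}\,\Delta}{\sqrt r\,\delta^{3/4}}\Big\}\Big).$$
The best earlier dimension-free bound that we know for such losses has order $r^{-1}\delta^{-3/2}$. Our algorithm tolerates noisy gradients. The converse holds in high dimension for all randomized protocols, with messages of any size. We also show that Gaussian channel noise enforces the new hypothesis for Lipschitz encoders and decoders, which can then be trained without exchanging parameters.

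**Index Terms.** Distributed functional compression, nonsmooth nonconvex optimization, local updates, round complexity.

## I. Introduction

In distributed functional compression, sensors encode their observations, a wireless channel combines the codewords, and a router estimates a target function. Training this system end to end costs one exchange per gradient step. Saidutta, Abdi, and Fekri [1] therefore let every node take $E$ steps between exchanges. Their Theorems 2 and 3 bound the average squared gradient of a loss with $\mathrm L$-Lipschitz gradient. Their Remark 1 states a cost of $O(N^2\Delta/\delta)$ rounds, and direct substitution into their Theorem 2 gives $O(NE\mathrm L\Delta/\delta)$.

This guarantee does not improve with local work. It does not cover networks with ReLU or pooling layers. It also concerns an idealized scheme in which parameters are broadcast. We therefore ask, "How many rounds does training need when the networks at the nodes are neither convex nor smooth?"

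### A. Related Work

**Local Updates on Parameter Blocks:** The analysis in [1] builds on [2]. Related nonconvex results for vertical federated learning [3], [4] assume smoothness. As noted in [5], such analyses shrink the step in proportion to $1/E$ and do not capture a speedup from stale updates. Zindari et al. [6] use the coupling constant that we call $\Lambda$ for strongly monotone games. Luo, Rodomanov, and Stich [7] obtain communication bounds for convex-concave problems that depend only on the coupling. Separating the costs of smooth and nonsmooth terms is the idea of Lan's gradient sliding [8], which is a convex method.

**Nonsmooth Nonconvex Optimization:** For Lipschitz losses, no finite number of queries guarantees a small gradient, so one averages gradients over a ball [9], [10]. Cutkosky, Mehta, and Orabona [11] use $O(G^2\Delta r^{-1}\delta^{-3/2})$ calls for a $G$-Lipschitz loss, and this order is optimal [11], [12]. Decentralized versions [13] communicate at every step. For smooth losses and exact gradients, [11] obtains order $r^{-1/3}\delta^{-5/6}$. Randomized smoothing [14] transfers smooth rates to Lipschitz losses at a price in the dimension.

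**Borrowed Techniques:** Exponentially distributed step lengths come from [15]. Pairing them with a gradient step is the continuized Nesterov scheme [16], studied for smooth nonconvex losses in [17]. Forecasting the other nodes appears as a heuristic in [6], and applying a slow force through occasional impulses is standard in molecular dynamics [18]. Our converse adapts weakly nonconvex chains [19], alternating ownership [20], and hidden random directions [21]. The new algorithmic element is a second, slow momentum that absorbs the forecast error.

### B. Contributions

1. We give an algorithm with the round complexity stated in the abstract, for nonconvex, nonsmooth losses and noisy gradients (Theorems 1 and 2).
2. Under the hypotheses of [1], it needs $O(1+\Lambda\Delta/\delta)$ rounds. Here $\Lambda\le2\mathrm L$, and $\Lambda$ can be arbitrarily smaller than $\mathrm L$ (Corollary 1).
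3. We verify our hypotheses for orthogonal AWGN channels and the Gaussian multiple access channel (GMAC). We also treat arbitrary Lipschitz losses (Corollaries 2 and 3).
4. We prove a lower bound that matches Theorem 2 up to an absolute constant (Theorem 3).

*Notations:* Norms are Euclidean. Subscripts index nodes and superscripts index steps. The letters $c,C$ denote positive absolute constants that may change between lines. As in [1], $\delta$ bounds a **squared** norm.

## II. Training Model for Functional Compression

Nodes $1,\dots,N$ are sensors and node $N+1$ is the router. Node $n$ owns block $\Theta_n$ of $\Theta\in\mathbb R^P$. The nodes share randomness and start from $\Theta^1$. In one round, every node may send a message to the others.

Node $n$ has a *local field* $g_n(\Theta_n;\Theta')$. This is its estimate of the partial gradient of the loss $\mathcal L$, computed from its own current block and a reference point $\Theta'$. We stack these fields as $g(\Theta;\Theta')$. The field used in [1] is
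$$g_n(\Theta_n;\Theta')=\nabla_n\mathcal L(\Theta_n,\Theta'_{-n}).\tag{1}$$

Our assumptions are as follows.

- **Assumption 1.** $\mathcal L$ is continuously differentiable, $\mathcal L(\Theta^1)-\inf\mathcal L\le\Delta$, and $\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|\le\mathrm L\|\Theta-\Theta'\|+G$.
- **Assumption 2.** $\|g(\Theta;\Theta')-\nabla\mathcal L(\Theta)\|\le\Lambda\|\Theta-\Theta'\|$ for all $\Theta,\Theta'$.
- **Assumption 3.** A call at $(\Theta;\Theta')$ gives each node its block of $g(\Theta;\Theta')+\epsilon$. Given the past and the query, $\mathbb E\epsilon=0$ and $\mathbb E\|\epsilon\|^2\le\sigma^2$.

The constant $G$ lets the gradient change arbitrarily abruptly. Differentiability is only a convenience, and Corollaries 2 and 3 remove it.

The setting of [1] is the case $G=0$ with the field (1). In that case
$$\|g(\Theta;\Theta')-\nabla\mathcal L(\Theta')\|^2\le\sum_n\mathrm L^2\|\Theta_n-\Theta_n'\|^2,$$
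so Assumption 2 holds automatically with $\Lambda\le2\mathrm L$. For a loss that separates over the blocks, $\Lambda=0$.

**Definition 1** ([9], [10]). A point $\Theta$ is *$(r,\delta)$-stationary* if the closed convex hull of the gradients of $\mathcal L$ at points within distance $r$ of $\Theta$ contains a vector of squared norm at most $\delta$.

If $G=0$ and $r=\sqrt\delta/\mathrm L$, this implies $\|\nabla\mathcal L(\Theta)\|^2\le4\delta$.

## III. Distributed Training

### A. Training with a fast and a slow momentum

Fix $\alpha>0$ and integers $E,H\ge6$. The algorithm runs for $T$ epochs of $E$ steps, where $S:=TE\ge2H$. Put
$$\beta=\max\{1,H/E\},\qquad \eta=6\alpha/H.$$
It keeps a fast momentum $v$ and a slow momentum $p$, both initially zero. Consider an epoch whose first step is $s_1$. At its start, all nodes know $\Theta^{s_1}$ and $p$.

*1) Stage 1, local steps:* At each step $s$, the nodes draw a fresh shared $\xi^s\sim\mathrm{Exp}(1)$. The query point and its forecast are
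$$\Psi^s=\Theta^s+\alpha\xi^sv^s,\qquad \hat\Psi^s=\Theta^{s_1}+\alpha(\xi^{s_1}+\dots+\xi^s)\,p.$$
A call at $(\Psi^s;\hat\Psi^s)$ returns $\tilde g^s$, and
$$\Theta^{s+1}=\Psi^s-\eta\tilde g^s,\qquad v^{s+1}=v^s-\frac1H\big(\tilde g^s+v^s+\beta(v^s-p)\big).\tag{2}$$
Every node can compute the forecast, so this stage needs no communication.

*2) Stage 2, measuring the forecast error:* The nodes draw a uniform step $j$ of the epoch. They exchange $\Psi^j$ and their current parameters. Let $\tilde e$ be the mean of $E$ calls at $(\Psi^j;\Psi^j)$ minus the mean of $E$ calls at $(\Psi^j;\hat\Psi^j)$.

*3) Stage 3, slow update:* The nodes compute and exchange
$$p^+=p+\frac14\Big(\frac1E\sum_{s\text{ in the epoch}}(v^s-p)-\frac{\tilde e}{\beta}\Big),\tag{3}$$
which replaces $p$.

An epoch costs two rounds and $3E$ calls. The term $\beta(v^s-p)$ keeps the trajectory near its forecast. Update (3) restores the momentum that this term removed and corrects for the forecast error.

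For the output, draw $a$ uniformly from $\{1,\dots,S-H\}$, independently of the run. Let $I=\{a,\dots,a+H-1\}$ and define
$$\bar\Psi=\frac1H\sum_{s\in I}\Psi^s,\qquad \bar g=\frac1H\sum_{s\in I}\nabla\mathcal L(\Psi^s),\qquad \rho=\max_{s,s'\in I}\|\Psi^s-\Psi^{s'}\|.$$
The algorithm returns $\bar\Psi$, which is $(\rho,\|\bar g\|^2)$-stationary by construction.

### B. Convergence results

#### 1) General losses

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*
$$12\mathrm L\alpha\le H,\qquad 12\Lambda\alpha E\le\beta.\tag{4}$$
*Let $\Gamma=\dfrac{8\Delta}{\alpha S}+\dfrac{192(G^2+\sigma^2)}{H}$. Then*
$$\mathbb E\|\bar g\|^2\le C\Gamma,\qquad \mathbb E\rho^2\le6(\alpha H)^2\Gamma.$$

The proof is in Appendix A. Tuning the parameters gives the main result, proved in Appendix B. Define
$$T^*=\min\Big\{\frac{\Lambda\Delta}{\delta},\ \frac{\sqrt\Lambda\,\Delta}{\sqrt r\,\delta^{3/4}}\Big\}.$$

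**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $r,\delta>0$ satisfy $\delta\le\Lambda\Delta$ and $r\sqrt\delta\le\Delta$. The parameters can be chosen so that $\mathbb E\|\bar g\|^2\le\delta/10$ and $\mathbb E\rho^2\le r^2/10$. Hence $\bar\Psi$ is $(r,\delta)$-stationary with probability at least $4/5$. The algorithm uses $O(T^*)$ rounds, and each node makes*
$$O\Big(T^*+\frac{\Delta}{r\sqrt\delta}+\frac{\sqrt{\mathrm L}\,\Delta}{\sqrt r\,\delta^{3/4}}+\frac{(G^2+\sigma^2)\Delta}{r\,\delta^{3/2}}\Big)\tag{5}$$
*calls.*

**Remark 1.** The round count involves none of $N,P,\mathrm L,G,\sigma$, and it stays bounded as $r\to0$. The last term of (5) is the optimal single-machine order for Lipschitz losses [11], [12]. When that term dominates, the saving in rounds costs only a constant factor in computation. The two side conditions can always be met by increasing $\Lambda$ or decreasing $r$.

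#### 2) Smooth losses

The next statement is the counterpart of Theorems 2 and 3 of [1].

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $G=0$, the field (1), and $\Lambda\le2\mathrm L$.*

*(i) Let $\sigma=0$, $H=6$, and $\alpha=\min\{1/(2\mathrm L),1/(12\Lambda E)\}$. Then*
$$\frac1S\sum_{s=1}^S\mathbb E\|\nabla\mathcal L(\Psi^s)\|^2\le\Big(288\Lambda+\frac{48\mathrm L}{E}\Big)\frac{\Delta}{T}.$$
*In an infinite run, $\nabla\mathcal L(\Psi^s)\to0$ almost surely.*

*(ii) For any $\sigma$ and $\delta\le\mathrm L\Delta$, one obtains $\mathbb E\|\nabla\mathcal L(\bar\Psi)\|^2\le\delta$ with $O(1+\Lambda\Delta/\delta)$ rounds and $O(\mathrm L\Delta/\delta+\mathrm L\Delta\sigma^2/\delta^2)$ calls per node.*

#### 3) Orthogonal AWGN channels and the Gaussian MAC

For training example $b\in\{1,\dots,B\}$, let $u_b(\Theta)$ be the noiseless channel output. It is the concatenation of the sensors' codewords on orthogonal channels, and their sum on the GMAC. Let $\ell_b$ be the decoder's loss on that example, and set
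$$\mathcal L(\Theta)=\frac1B\sum_{b=1}^B\mathbb E\,\ell_b\big(u_b(\Theta)+Z;\Theta_{N+1}\big),\qquad Z\sim\mathcal N(0,\sigma_z^2I).\tag{6}$$
Suppose that every codeword is $G_e$-Lipschitz in its encoder's parameters and that every $\ell_b$ is jointly $G_d$-Lipschitz. This covers ReLU and pooling networks with cross-entropy loss, provided that the weights and the decoder input are clipped inside the model. Put $A=G_e$ for orthogonal channels and $A=\sqrt N G_e$ for the GMAC.

**Corollary 2.** *Let (6) have initial gap at most $\Delta$, and set*
$$\Lambda=G_d(1+A)^2/\sigma_z,\qquad \mathrm L=0,\qquad G=2\sigma=2G_d(1+A).$$
*Under the side conditions of Theorem 2, a $(2r,\delta)$-stationary point is found with probability at least $4/5$ in $O(T^*)$ rounds. Each sensor sends only codewords through the noisy channel, and their number is bounded by (5). The router returns one gradient vector per received word over a reliable downlink. No parameters or raw observations are exchanged.*

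For fixed $G_e,G_d,\sigma_z,\Delta,r,\delta$, this bound is independent of $N$ on orthogonal channels and is $O(\sqrt N)$ on the GMAC.

#### 4) Arbitrary Lipschitz losses

**Corollary 3.** *Let $\mathcal L$ be $G_0$-Lipschitz with initial gap at most $\Delta$, and let node $n$ evaluate $\nabla_n\mathcal L$ wherever it exists. Put $\Delta'=\Delta+G_0r$ and let $\delta\le G_0^2$. Without any coupling assumption, a $(2r,\delta)$-stationary point is found with probability at least $4/5$ in*
$$T'=O\big(P^{1/4}G_0^{1/2}\Delta'\,r^{-1}\delta^{-3/4}\big)$$
*rounds, using $O(T'+G_0^2\Delta'r^{-1}\delta^{-3/2})$ calls per node.*

For comparison, smoothing followed by minibatch descent gives order $P^{1/2}r^{-1}\delta^{-1}$. Inserting the smoothed loss into the smooth bound of [11] gives order $P^{1/3}r^{-1}\delta^{-5/6}$. A factor $P^{1/4}$ is familiar from the convex case [22]. All three corollaries are proved in Appendix C.

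### C. A matching converse

We now allow any randomized protocol. Between rounds, node $n$ may evaluate $\nabla_n\mathcal L$ exactly at arbitrary, adaptively chosen points. In a round, the nodes may share everything they know.

**Theorem 3.** *Let $N\ge1$ and $\min\{\Lambda\Delta/\delta,\ \Delta/(r\sqrt\delta)\}\ge C$. For every finite budget $S_0$, there are block dimensions and a random loss with the following properties.*

*(i) The loss has initial gap at most $\Delta$ and a $(\Lambda/2)$-Lipschitz gradient. In particular, the field (1) satisfies Assumption 2.*

*(ii) Every protocol with at most $S_0$ evaluations and at most $cT^*$ rounds returns an $(r,\delta)$-stationary point with probability at most $1/10$.*

The proof is in Appendix D. The dimension of the hard loss grows with $S_0$.

## IV. Conclusion

The number of rounds needed for training is governed by the coupling between the nodes. Nonsmoothness within a node and gradient noise cost only additional gradient calls. We determined the dimension-free round complexity up to constants, and showed that channel noise controls the coupling in functional compression. The converse concerns the whole class of Section II. We do not claim that the dependence on $N$ and $\sigma_z$ in Corollary 2, or on $P$ in Corollary 3, is optimal.

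## Appendix

### A. Proof of Theorem 1

Let $\epsilon^s$ be the noise in $\tilde g^s$, and define
$$w^s=v^s-p,\qquad e^s=\nabla\mathcal L(\Psi^s)-g(\Psi^s;\hat\Psi^s).$$
Then $\nabla\mathcal L(\Psi^s)=\tilde g^s+e^s-\epsilon^s$. The fields grow at most linearly, so by induction all iterates have finite second moments. Since $E,H\ge6$ and (4) holds,
$$\eta\beta\le\alpha,\qquad \mathrm L\eta\le\tfrac12,\qquad \alpha/\beta\le E\eta/6.\tag{7}$$
For one epoch, with sums over its steps, set
$$V=\alpha\sum\mathbb E\|v^s\|^2,\quad W=\alpha\beta\sum\mathbb E\|w^s\|^2,\quad D=\eta\sum\mathbb E\|\tilde g^s\|^2,\quad X=\frac\alpha\beta\sum\mathbb E\|e^s\|^2.$$

**Lemma 1.** $X\le(W+D)/36$.

*Proof.* By (2),
$$\Psi^s-\hat\Psi^s=\alpha\sum_{i=s_1}^s\xi^iw^i-\eta\sum_{i=s_1}^{s-1}\tilde g^i.$$
The variable $\xi^i$ is independent of $w^i$ and has second moment 2. Cauchy–Schwarz and (7) give
$$\mathbb E\|\Psi^s-\hat\Psi^s\|^2\le\frac{4E\alpha}{\beta}W+2E\eta D\le\frac{4E\alpha}\beta(W+D).$$
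Assumption 2 then gives $X\le4(\Lambda\alpha E/\beta)^2(W+D)$. Now apply (4). ∎

Define the Lyapunov function
$$\zeta=\mathcal L(\Theta)-\inf\mathcal L+\frac{\alpha H}2\|v\|^2+2\alpha\beta E\|p\|^2.$$

**Lemma 2.** *The values $\zeta,\zeta^+$ before and after an epoch satisfy*
$$\mathbb E[\zeta^+-\zeta]\le-\tfrac18(V+W+D)+4E\eta(G^2+\sigma^2).$$

*Proof.* We bound four increments.

*Random move.* For $\varphi(t)=\mathcal L(\Theta^s+\alpha tv^s)$, integration by parts gives $\mathbb E_\xi\varphi(\xi)-\varphi(0)=\mathbb E_\xi\varphi'(\xi)$. The noise is conditionally centered, so
$$\mathbb E[\mathcal L(\Psi^s)-\mathcal L(\Theta^s)]=\alpha\,\mathbb E\langle\tilde g^s+e^s,v^s\rangle.\tag{8}$$

*Gradient move.* Assumption 1 implies
$$\mathcal L(\Psi+y)\le\mathcal L(\Psi)+\langle\nabla\mathcal L(\Psi),y\rangle+\tfrac{\mathrm L}2\|y\|^2+G\|y\|.$$
Taking $y=-\eta\tilde g^s$ and using (7), we get
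$$\begin{aligned}\mathcal L(\Theta^{s+1})-\mathcal L(\Psi^s)&\le-\tfrac34\eta\|\tilde g^s\|^2+\eta\|\tilde g^s\|\big(\|e^s\|+\|\epsilon^s\|+G\big)\\&\le-\tfrac12\eta\|\tilde g^s\|^2+3\eta\big(\|e^s\|^2+\|\epsilon^s\|^2+G^2\big).\end{aligned}$$
In expectation, these terms sum over the epoch to at most $-D/2+3X+3E\eta(G^2+\sigma^2)$.

*Fast momentum.* Expanding (2) and using $3\alpha/(2H)=\eta/4$ gives
$$\begin{aligned}\frac{\alpha H}2\big(\|v^{s+1}\|^2-\|v^s\|^2\big)\le{}&-\alpha\langle\tilde g^s+v^s+\beta w^s,v^s\rangle\\&+\frac\eta4\big(\|\tilde g^s\|^2+\|v^s\|^2+\beta^2\|w^s\|^2\big).\end{aligned}\tag{9}$$
By (7), the second line sums in expectation to at most $(D+V+W)/4$.

*Slow momentum.* Assumption 2 gives $g(\Psi;\Psi)=\nabla\mathcal L(\Psi)$. Conditionally on the run through Stage 1, we therefore have
$$\mathbb E\tilde e=\frac1E\sum e^s,\qquad \mathbb E\|\tilde e\|^2\le\frac1E\sum\|e^s\|^2+\frac{2\sigma^2}E.\tag{10}$$
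Expanding (3) yields
$$2\alpha\beta E\,\mathbb E\big[\|p^+\|^2-\|p\|^2\big]\le\alpha\sum\mathbb E\langle\beta w^s-e^s,p\rangle+\frac{W+X}4+\frac{\alpha\sigma^2}{2\beta}.\tag{11}$$

For each $s$, the inner products in (8), (9), and (11) add up to
$$-\alpha\|v^s\|^2-\alpha\beta\|w^s\|^2+\alpha\langle e^s,w^s\rangle.$$
The forecast error is thus paired with $w^s$ rather than $v^s$, and the strong damping $\beta$ can absorb it. Indeed, $\alpha\sum\mathbb E\langle e^s,w^s\rangle\le W/4+X$. Collecting terms and using the last inequality of (7),
$$\mathbb E[\zeta^+-\zeta]\le-\tfrac34V-\tfrac14W-\tfrac14D+\tfrac{17}4X+4E\eta(G^2+\sigma^2).$$
Lemma 1 and $17/144<1/8$ finish the proof. ∎

*Proof of Theorem 1.* For a sequence $y^s$, write $[y]=S^{-1}\sum_{s=1}^S\mathbb E\|y^s\|^2$. The function $\zeta$ is nonnegative and is initially at most $\Delta$. Summing Lemmas 1 and 2 over the epochs gives
$$[v]\le\Gamma,\qquad [w]\le\Gamma/\beta,\qquad [\tilde g]\le\alpha\Gamma/\eta,\qquad [e]\le\beta\Gamma/36.\tag{12}$$
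Since $S\ge2H$ and $a$ is independent of the run,
$$\mathbb E\|y^{a+i}\|^2\le2[y]\qquad(0\le i\le H).\tag{13}$$

We have $\rho\le\sum_{s\in I}(\alpha\xi^s\|v^s\|+\eta\|\tilde g^s\|)$. Cauchy–Schwarz and (13) give
$$\mathbb E\rho^2\le2H^2\Big(\tfrac32\cdot2\alpha^2[v]+3\eta^2[\tilde g]\Big)\le6(\alpha H)^2\Big([v]+\frac\eta\alpha[\tilde g]\Big).$$
Here we used $(x+y)^2\le\frac32x^2+3y^2$ and $\eta\le\alpha$. The last bracket is at most $\Gamma$, because the summed Lemma 2 bounds $V+W+D$ jointly.

Next put $z^s=\beta w^s-e^s$, so that $[z]\le3\beta\Gamma$. Summing the momentum update over $I$ gives
$$\bar g=v^a-v^{a+H}-\frac1H\sum_{I}v^s-\frac1H\sum_I\epsilon^s-\frac1H\sum_Iz^s.\tag{14}$$
By (12) and (13), the terms in $v$ have second moment $O(\Gamma)$. The noise average has second moment at most $\sigma^2/H\le\Gamma$. If $\beta=1$, Jensen's inequality bounds the last term in the same way.

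Suppose now that $\beta=H/E>1$. For a step $s$ in an epoch with first step $s_1$ and slow momentum $p$, set
$$\pi^s=4p+\frac1H\sum_{i=s_1}^{s-1}z^i.$$
Since $p=v^s-w^s$, we have
$$[\pi]\le64([v]+[w])+2(E/H)^2[z]\le134\Gamma.$$
For epoch $t$, let $M_t=\tilde e-E^{-1}\sum e^s$. By (3), the difference $\pi^{s+1}-\pi^s$ equals $z^s/H$ inside an epoch and $z^s/H-M_t/\beta$ at the last step of epoch $t$. Hence
$$\frac1H\sum_Iz^s=\pi^{a+H}-\pi^a+\frac1\beta\sum_{t:\ \text{epoch }t\text{ ends in }I}M_t.$$
The first two terms are controlled by (13). By (10), the $M_t$ are martingale differences. A given epoch ends in $I$ with probability at most $2H/S=2\beta/T$. The last term therefore has second moment at most
$$\frac1{\beta^2}\cdot\frac{2\beta}T\cdot T\Big([e]+\frac{2\sigma^2}E\Big)\le\frac\Gamma{18}+\frac{4\sigma^2}H\le\Gamma.$$
Substituting into (14) proves the theorem. ∎

### B. Proof of Theorem 2

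Let $C_0\ge2$ be a large absolute constant. Set
$$\mu=\frac r{\sqrt\delta},\qquad h=\max\Big\{\frac1{12\Lambda},\sqrt{\frac\mu{12\Lambda}}\Big\},$$
$$H=\Big\lceil\max\Big\{6,\ \frac{6\mu}h,\ \sqrt{12\mathrm L\mu},\ \frac{C_0(G^2+\sigma^2)}\delta\Big\}\Big\rceil,$$
$$\alpha=\frac\mu H,\qquad E=\Big\lfloor\frac h\alpha\Big\rfloor,\qquad T=\Big\lceil\frac{C_0\Delta}{\delta\alpha E}\Big\rceil.$$
Then $E\ge6$ and $h/2\le\alpha E\le h$.

The first condition in (4) follows from $H^2\ge12\mathrm L\mu$. The second holds because
$$12\Lambda\alpha E\le12\Lambda h\le\max\{1,\mu/h\}\le\beta.$$
The side conditions give $\mu\le\Delta/\delta$ and $h\le\Delta/\delta$. Thus $\alpha S\ge C_0\Delta/\delta\ge2\mu$, which is $S\ge2H$.

We have $\Gamma\le200\delta/C_0$ and $\alpha H=r/\sqrt\delta$. For large $C_0$, Theorem 1 gives both moment bounds. Markov's inequality gives the probability bound.

Finally, $T=O(\Delta/(\delta h))=O(T^*)$. Also $\alpha S\le C_0\Delta/\delta+h$, so the number of calls is $3S=O(H\Delta/(\mu\delta))$. The four terms defining $H$ give the four terms of (5). ∎

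### C. Proofs of the corollaries

*Corollary 1.* In (i), $\eta=\alpha$ and $\beta=1$. By (12),
$$[\nabla\mathcal L(\Psi)]\le2[\tilde g]+2[e]\le3\Gamma=\frac{24\Delta}{\alpha ET}.$$
This is the stated rate. It also gives $\sum_{s\ge1}\mathbb E\|\nabla\mathcal L(\Psi^s)\|^2\le24\Delta/\alpha$, which implies almost sure convergence.

For (ii), apply Theorem 2 with $r=\sqrt\delta/\mathrm L$ and with $\max\{\Lambda,\delta/\Delta\}$ in place of $\Lambda$. Then use $\|\nabla\mathcal L(\bar\Psi)\|\le\|\bar g\|+\mathrm L\rho$. ∎

*Corollary 2.* Put $\Phi_b(u,\theta)=\mathbb E\ell_b(u+Z;\theta)$. By Pinsker's inequality, the Gaussian densities centered at $u$ and $u'$ have $L^1$ distance at most $\|u-u'\|/\sigma_z$. Hence $\nabla_u\Phi_b$ is $(G_d/\sigma_z)$-Lipschitz in $u$. So is $\nabla_\theta\Phi_b$, which by Rademacher's and Fubini's theorems exists for almost every $\theta$ and all $u$. The identity
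$$\nabla_u\Phi_b(u,\theta)=\sigma_z^{-2}\,\mathbb E[\ell_b(u+Z;\theta)Z],$$
tested against unit vectors, shows that $\nabla_u\Phi_b$ is also $(G_d/\sigma_z)$-Lipschitz in $\theta$.

The map $u_b$ is $A$-Lipschitz. The $n$th block $J_{b,n}(\Theta_n)$ of its Jacobian depends only on $\Theta_n$. Define
$$g_n(\Theta_n;\Theta')=\frac1B\sum_bJ_{b,n}(\Theta_n)^\top\nabla_u\Phi_b\big(u_b(\Theta'),\Theta'_{N+1}\big)\qquad(n\le N),$$
$$g_{N+1}(\Theta_{N+1};\Theta')=\frac1B\sum_b\nabla_\theta\Phi_b\big(u_b(\Theta'),\Theta_{N+1}\big).$$
For almost every $\Theta$, the chain rule gives $\nabla\mathcal L(\Theta)=g(\Theta;\Theta)$. For such $\Theta$ and every $\Theta'$,
$$\|g(\Theta;\Theta')-\nabla\mathcal L(\Theta)\|\le\frac{G_d}{\sigma_z}\big(A(A+1)+A\big)\|\Theta-\Theta'\|\le\Lambda\|\Theta-\Theta'\|.$$

Let $U$ have independent blocks with smooth densities, with $\|U\|\le\min\{r,\Delta/G\}$. The loss $\mathbb E\mathcal L(\Theta+U)$ and the field $\mathbb Eg(\Theta+U;\Theta'+U)$ satisfy Assumptions 1 and 2 with the stated constants and gap at most $2\Delta$. An $(r,\delta)$-stationary point of this loss is $(2r,\delta)$-stationary for $\mathcal L$.

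A call at $(\Theta;\Theta')$ is implemented with a fresh shared index $b$ and a fresh $U$:

1. The sensors transmit their codewords for example $b$, computed at $\Theta'+U$. The router receives $\hat y$.
2. The router returns $\nabla_{\hat y}\ell_b(\hat y;\Theta'_{N+1}+U_{N+1})$.
3. Sensor $n$ multiplies this vector by $J_{b,n}(\Theta_n+U_n)^\top$. The router evaluates $\nabla_\theta\ell_b(\hat y;\Theta_{N+1}+U_{N+1})$.

The stacked result is unbiased and has norm at most $G_d(1+A)$, so Assumption 3 holds.

Only the first two operations communicate, and they depend on the query only through $\Theta'$. The nodes can draw the variables $\xi^s$ at the start of an epoch, so all its forecasts are known in advance. The communication for Stage 1 therefore fits into one uplink and one downlink round. Drawing randomness early does not change the law of the iterates. Stage 2 takes one more uplink and downlink round. Each node uses only its own blocks of $\Theta,\Psi,\hat\Psi,p$, so the parameter exchanges can be omitted. Theorem 2 now applies. ∎

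*Corollary 3.* Let $U$ be uniform in the ball of radius $r$. By [14], the function $\mathcal L_r(\Theta)=\mathbb E\mathcal L(\Theta+U)$ has a $(C\sqrt PG_0/r)$-Lipschitz gradient, equal to $\mathbb E\nabla\mathcal L(\Theta+U)$. Its initial gap is at most $\Delta'$.

Take $g(\Theta;\Theta')=\nabla\mathcal L_r(\Theta')$, and answer a call by $\nabla\mathcal L(\Theta'+U)$ with a fresh shared $U$. The assumptions hold for $\mathcal L_r$ with
$$\mathrm L=0,\qquad G=2G_0,\qquad \sigma=G_0,\qquad \Lambda=C\sqrt PG_0/r.$$
We may take $C\ge1$, so the side conditions follow from $\delta\le G_0^2$ and $\Delta'\ge G_0r$. Theorem 2 gives an $(r,\delta)$-stationary point of $\mathcal L_r$, which is $(2r,\delta)$-stationary for $\mathcal L$. ∎

### D. Proof of Theorem 3

**The chain.** Fix integers $k\ge1$ and $m\ge8k$. Put
$$q=\exp(-1/k),\qquad c_0=\frac1{300},\qquad r_0=c_0\sqrt k,\qquad \theta=\frac{c_0}{5k^2\sqrt m}.$$
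Let $R$ be the $m\times m$ matrix with $R_{ij}=q^{|i-j|}/k$. It is the covariance of a stationary first-order autoregression, so its inverse $Q$ satisfies
$$x^\top Qx=kx_1^2+\frac k{1-q^2}\sum_{i=2}^m(x_i-qx_{i-1})^2.$$
Each row of $R$ has sum at most 3 and norm at most $\sqrt{2/k}$. Also $k/(1-q^2)\le1.2k^2$. Therefore $I/3\preceq Q\preceq5k^2I$.

Let $\psi(t)=\frac12(|t|-2\theta)_+^2$. Set $b_i(t)=1$ for $i\le k$, and $b_i(t)=\min\{1,(8t-1)_+\}$ for $i>k$. Define
$$f(x)=\frac k2x_1^2+\frac k{1-q^2}\sum_{i=2}^m\psi(x_i-qx_{i-1})-\sum_{i=1}^m\int_0^{x_i}b_i(t)\,dt.$$
Its gradient is $13k^2$-Lipschitz. Write $b(x)=(b_i(x_i))_i$. Since $|\psi'(t)-t|\le2\theta$,
$$\|\nabla f(x)-Qx+b(x)\|\le c_0.\tag{15}$$
It follows that
$$\langle\nabla f(x),x\rangle\ge\tfrac13\|x\|^2-2\sqrt m\|x\|.\tag{16}$$
Integrating from $f(0)=0$ gives $f\ge-6m$. Moreover, for $i>k$,
$$\partial_if(x)=0\quad\text{whenever }|x_j|\le\theta\text{ for all }j\ge i-1.\tag{17}$$

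**The embedding.** Split $\Theta$ into groups $\Theta^{[1]},\dots,\Theta^{[m]}\in\mathbb R^d$. Node 1 owns the odd groups and node 2 owns the even groups. The loss ignores the blocks of any other nodes. Draw independent uniform unit vectors $u_i\in\mathbb R^d$ and set $x_i(\Theta)=\langle u_i,\Theta^{[i]}\rangle$.

Fix a smooth cutoff $\chi$ with values in $[0,1]$, equal to 1 on $[0,3]$ and to 0 on $[4,\infty)$. For $\varrho\ge\sqrt m$, the function $\chi(\|\Theta\|/\varrho)f(x(\Theta))$ has a gradient that is $O(k^2)$-Lipschitz and has norm at most $C_1k^2\varrho$, with $C_1$ absolute.

Let $\omega_1(t)=(t-1)_+^2$ for $t\le2$ and $\omega_1(t)=2t-3$ for $t\ge2$. Define $\omega$ by $\omega(0)=0$ and $\omega'(t)=(2C_1+2)k^2\varrho\,\omega_1(t/\varrho)$. Set
$$F(\Theta)=\chi(\|\Theta\|/\varrho)\,f(x(\Theta))+\omega(\|\Theta\|).$$
Then $F(0)-\inf F\le6m$, and $\nabla F$ is $C_2k^2$-Lipschitz for an absolute $C_2$.

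**Lemma 3.** *If $\varrho$ is large enough in terms of $k$ and $m$, every $(r_0,r_0^2)$-stationary point $\Theta$ of $F$ has $\|\Theta\|\le4\varrho$ and $|x_i(\Theta)|>\theta$ for some $i>m-k$.*

*Proof.* Let $\mathcal B$ be the ball of radius $r_0$ about $\Theta$. When $\|\Theta\|\ge\varrho$ and $\varrho$ is large, the cosine between $\Theta$ and any $Y\in\mathcal B$ is at least $0.9$.

If $\|\Theta\|\ge2.5\varrho$, then $\langle\nabla F(Y),\Theta/\|\Theta\|\rangle\ge k^2\varrho>r_0$ throughout $\mathcal B$, which contradicts stationarity. So $\|\Theta\|<2.5\varrho$, and the cutoff equals 1 on $\mathcal B$.

Suppose that $\omega'(\|Y\|)>3r_0$ somewhere on $\mathcal B$. The function $\sqrt{\omega'}$ is $O(k/\sqrt\varrho)$-Lipschitz. For large $\varrho$, we thus have $\omega'(\|Y\|)\ge2r_0$ throughout $\mathcal B$, and in particular $\|\Theta\|\ge\varrho$. With $x=x(\Theta)$, (16) gives
$$\langle\nabla f(x(Y)),x\rangle\ge\tfrac13\|x\|^2-(2\sqrt m+13k^2r_0)\|x\|\ge-C_{k,m},$$
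where $C_{k,m}$ does not depend on $\varrho$. Hence, throughout $\mathcal B$,
$$\langle\nabla F(Y),\Theta/\|\Theta\|\rangle\ge1.8r_0-C_{k,m}/\varrho\ge1.5r_0,$$
which is again a contradiction.

So $\omega'\le3r_0$ on $\mathcal B$. Stationarity then supplies a random $Y\in\mathcal B$ with $\|\mathbb E\nabla f(x(Y))\|\le4r_0$. Put $\bar x=\mathbb Ex(Y)$. We have $\mathbb E\|x(Y)-\bar x\|\le r_0$, and $b$ is 8-Lipschitz. By (15), the vector $y=Q\bar x-b(\bar x)$ satisfies
$$\|y\|\le4r_0+c_0+8r_0\le\sqrt k/20.$$

Now $\bar x=Rb(\bar x)+Ry$, and both $R$ and $b$ are entrywise nonnegative. If $i>k$ and $b_j(\bar x_j)=1$ for all $j<i$, then
$$\bar x_i\ge\frac1k\sum_{l=1}^kq^l-\sqrt{\frac2k}\cdot\frac{\sqrt k}{20}\ge\exp(-1)-\frac{\sqrt2}{20}>\frac14,$$
so $b_i(\bar x_i)=1$ as well. By induction, $\bar x_i>1/4$ for every $i>k$. The last $k$ coordinates of $x(\Theta)$ therefore have norm at least $\sqrt k/4-r_0>\theta\sqrt k$. ∎

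**Lemma 4.** *If $d\ge10m(S_0+1)(4\varrho/\theta)^2$, a protocol with at most $S_0$ evaluations and at most $m/2$ rounds finds an $(r_0,r_0^2)$-stationary point of $F$ with probability at most $1/10$.*

*Proof.* Let phase $t$ consist of the evaluations made after exactly $t-1$ rounds. Grant one extra round to assemble the output, and treat the output as a query in a phase $t\le m/2+2\le m-2k$.

Consider a modified run in which the answers in phase $t$ omit the terms $\chi\,\partial_if\,u_i$ with $i>k+t$. For $i>k$, call a query *early for $i$* in either of two cases: it is made before phase $i-k$, or it is made in that phase by a node that does not own group $i$.

Fix the protocol's randomness and all $u_j$ with $j\ne i$. In the modified run, each query that is early for $i$ depends on $u_i$ only through the values of $x_i$ at previous early queries. Orthonormalize the $i$th groups of these queries in order. By rotation invariance, the successive coordinates of $u_i$ have the same law as its first coordinates in a fixed basis. The projection of $u_i$ onto their span thus has expected squared norm at most $(S_0+1)/d$.

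By Markov's inequality and a union bound, the following event has probability at least $9/10$: for every $i>k$, every query of norm at most $4\varrho$ that is early for $i$ has $|x_i|\le\theta$.

On this event, all omitted terms vanish. Indeed, let $i>k+t$ and consider a query made in phase $t$ by the owner of group $i$. This query is early for every $j\ge i-1$, because groups $i-1$ and $i$ have different owners. If its norm is at most $4\varrho$, then (17) applies. Otherwise the cutoff is zero.

The modified run and the true run therefore coincide on this event. The output is early for every $i>m-k$, so by Lemma 3 it is not stationary. ∎

*Proof of Theorem 3.* Choose
$$r'=\max\Big\{r,\frac{2C_2\sqrt\delta}\Lambda\Big\},\qquad k=\Big\lfloor\sqrt{\frac{\Lambda r'}{2C_2\sqrt\delta}}\Big\rfloor,\qquad m=\Big\lfloor\frac{c_0^2k\Delta}{6r'\sqrt\delta}\Big\rfloor.$$
Then $k\ge1$, and the hypothesis gives $m\ge8k$. Start from $\Theta^1=0$ and set
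$$\mathcal L(\Theta)=\frac{r'\sqrt\delta}{r_0^2}\,F\Big(\frac{r_0\Theta}{r'}\Big).$$
The gradient of $\mathcal L$ has Lipschitz constant at most $C_2k^2\sqrt\delta/r'\le\Lambda/2$. The initial gap is at most $6mr'\sqrt\delta/(c_0^2k)\le\Delta$.

Since $r\le r'$, every $(r,\delta)$-stationary point of $\mathcal L$ rescales to an $(r_0,r_0^2)$-stationary point of $F$. Lemma 4 rules out all protocols with at most $m/2$ rounds, and
$$\frac m2\ \ge\ c\,\frac{\sqrt\Lambda\,\Delta}{\sqrt{r'}\,\delta^{3/4}}\ \ge\ cT^*.\qquad∎$$
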